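# Local minimizers and vertices in nonconvex optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the rank $r$ of a symmetric cone governs the global structure of nonconvex quadratic problems as the number of inequalities does for a polytope. For bounded, strictly feasible slices of the cone of real positive semidefinite $r\times r$ matrices, we show that $r^2$ takes its place. A quadratic function can have $3^{r^2/10-O(r)}$ strict local minimizers on such a slice, and never has more than $2^{r(r+1)/2}$. The largest number of vertices of such a slice is $\exp(\gamma r^2+O(r))$ with an explicit $\gamma\approx0.10708$, which answers a question of Fawzi and Safey El Din. Under the Exponential Time Hypothesis, an $\epsilon$-minimizer cannot be found in time $2^{o(r^2)}$ times a polynomial in the input size and $1/\epsilon$.

**Key words.** Jordan algebras, symmetric cone, nonconvex optimization, local minimizers, vertices of spectrahedra.

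## 1 Introduction

In the Jordan-algebraic approach to optimization, the rank of the algebra usually plays the part of the number of linear inequalities. Faybusovich and Lu [FL] confirmed this for a nonconvex problem. Extending an algorithm of Ye (see [Ye]), they find an $\epsilon$-minimizer or an $\epsilon$-KKT point of a quadratic function on a slice of a symmetric cone. The number of iterations is polynomial in $1/\epsilon$ and the rank $r$.

Does the analogy extend to the number of local minimizers at which such an algorithm may stop, and to the cost of insisting on an $\epsilon$-minimizer? For the orthant both are $2^{O(r)}$. We show that for real symmetric matrices the exponent has order $r^2$. Throughout, slices are bounded and meet the interior of the cone.

- The largest number of strict local minimizers lies between $3^{r^2/10-O(r)}$ and $2^{r(r+1)/2}$ (Section 3).
- The largest number of vertices is $\exp(\gamma r^2+O(r))$, where $\gamma\approx0.10708$ (Section 4).
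- Under the Exponential Time Hypothesis (ETH), finding an $\epsilon$-minimizer requires an exponent of order $r^2$, even if polynomial dependence on $1/\epsilon$ is allowed (Section 5).

The closest earlier work is that of Fawzi and Safey El Din [FS]. They proved that a convex body with a semidefinite representation of size $r$ has at most $2^{r^2}$ vertices, and asked whether $2^{cr^2}$ vertices can occur for some $c>0$ [FS, Section 5]. The families we know from the literature have $2^{O(r)}$ vertices; for example, the elliptope has $2^{r-1}$ [LP]. See also [CT], and [ORSV, BKK] for $r=4,5$. We answer their question and determine the best constant for slices. We also give the explicit example with a polar of high degree that they request.

Our constructions multiply matrix entries by powers of a small parameter, with exponents quadratic in the indices. Strassen [St] used this idea to degenerate a matrix product into many independent scalar products. The lattice paths of Section 4 come from the Gröbner degeneration of symmetric determinantal varieties [C, SS], and degenerations are a standard source of real solutions [So]. What we add is that the solutions can be placed on the boundary of one semidefinite slice, as vertices or as local minimizers.

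Our main example is the algebra $S^r$ of real symmetric $r\times r$ matrices, with $x\circ y=(xy+yx)/2$ and $P(x)y=xyx$. Its rank is $r$ and its dimension is $r(r+1)/2$.

## 2 Symmetric cones and optimality conditions

We use the notation of [FL]; see [FK] for background. Let $V$ be a Euclidean Jordan algebra with open cone $\Omega$, quadratic representation $P$ and scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Let $X\subset V$ be a subspace with orthogonal projector $\pi$. We call $K=\overline\Omega\cap(a+X)$ a *slice* of $V$ if it is bounded and meets $\Omega$. For a slice $K$ and a symmetric operator $Q$, consider

$$
(P)\qquad \min\ q(x)=\frac{\langle x,Qx\rangle}{2}+\langle c,x\rangle\quad\text{subject to}\quad x\in K .
$$

Constant terms in $q$ are immaterial and will be allowed. Let $\underline z$ and $\overline z$ be the minimum and maximum of $q$ on $K$. A point $x\in K$ is an *$\epsilon$-minimizer* if $q(x)-\underline z\le\epsilon(\overline z-\underline z)$. It is a *vertex* if the cone

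$$
\mathcal N(x)=\{g\in X:\ \langle g,y-x\rangle\ge0\ \text{ for all }y\in K\}
$$

has nonempty interior in $X$. Matrix norms are Frobenius norms.

We need the following case of [FL, Theorem 3.1].

**Lemma 2.1.** *If $x$ is a local minimizer of (P), there is $s\in\overline\Omega$ with $Qx+c-s\in X^\perp$ and $\langle x,s\rangle=0$.*

The next criterion is standard; compare [CT].

**Lemma 2.2.** *Let $x\in K$, and let $u$ be the spectral idempotent of $x$ for the eigenvalue $0$. Then $x$ is a vertex if and only if $P(u)$ is injective on $X$. For $V=S^r$, this means that no nonzero $h\in X$ vanishes as a quadratic form on $\ker x$.*

*Proof.* Let $\Gamma=\{s\in\overline\Omega:\langle x,s\rangle=0\}$. Lemma 2.1 with $Q=0$ gives $\mathcal N(x)\subset\pi\Gamma$. The reverse inclusion holds because $\langle\pi s,y-x\rangle=\langle s,y\rangle\ge0$ for $s\in\Gamma$ and $y\in K$. Now $\Gamma$ is the cone of squares of the subalgebra $P(u)V$, so $\mathcal N(x)$ spans $\pi P(u)V$. This space equals $X$ exactly when no nonzero $h\in X$ is orthogonal to $P(u)V$. Since $P(u)$ is an orthogonal projector, the lemma follows. □

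## 3 The number of local minimizers

The bound $2^r$ for the orthant remains true in every algebra if $r$ is read as the dimension. As in [FS], we apply Bézout's theorem to the optimality conditions.

**Theorem 3.1.** *Problem (P) has at most $2^{\dim V}$ strict local minimizers.*

*Proof.* Let $n=\dim V$ and let $x_1,\dots,x_m$ be strict local minimizers. Choose disjoint closed balls $U_i$ centered at $x_i$ such that $x_i$ is the only minimizer of $q$ on $K\cap U_i$.

Replace $(a,c)$ by a nearby pair $(a',c')$. The new feasible set $K'$ is again a slice. Fix $x^\circ\in K\cap\Omega$. For each small $\theta>0$, the point $(1-\theta)x_i+\theta x^\circ+a'-a$ lies in $K'\cap U_i$ once $a'$ is close to $a$. Hence the new objective has a minimizer on $K'\cap U_i$. Any limit of such minimizers as $(a',c')\to(a,c)$ lies in $K\cap U_i$ and has value at most $q((1-\theta)x_i+\theta x^\circ)$ for all small $\theta$, so it equals $x_i$. Thus every sufficiently close problem has at least $m$ local minimizers.

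Write $w=w_+-w_-$, where $w_\pm=((w^2)^{1/2}\pm w)/2$. The pairs $x,s\in\overline\Omega$ with $\langle x,s\rangle=0$ are exactly the pairs $(w_+,w_-)$, and they satisfy $x\circ s=0$. Put

$$
A(x,s)=(x-\pi x)+\pi(s-Qx),\qquad \Phi(w)=A(w_+,w_-),\qquad b=(a'-\pi a')+\pi c'.
$$

By Lemma 2.1, each local minimizer of the new problem has the form $w_+$ with $\Phi(w)=b$.

The map $\Phi:V\to V$ is Lipschitz, since $w_\pm$ is the projection of $\pm w$ onto $\overline\Omega$. It is smooth on the set of invertible elements, whose complement has measure zero. By Sard's theorem we can therefore choose $(a',c')$ so that every $w\in\Phi^{-1}(b)$ is invertible and has $D\Phi(w)$ nonsingular.

For such $w$, we claim that $(x,s)=(w_+,w_-)$ is a nonsingular solution of

$$
A(x,s)=b,\qquad x\circ s=0. \tag{3.1}
$$

The differential of $x\circ s$ sends $(h,h)$ to $(x+s)\circ h$. Since $x+s\in\Omega$, it is onto, and its kernel has dimension $n$. This kernel contains the image of the differential of $w\mapsto(w_+,w_-)$. That image has dimension $n$ because $w_+-w_-=w$, so the two spaces coincide. The map $A$ is injective on this space because $D\Phi(w)$ is nonsingular. This proves the claim.

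System (3.1) consists of $n$ linear and $n$ quadratic equations in $2n$ unknowns. Bézout's theorem gives $m\le2^n$. □

For symmetric matrices, this exponent has the right order.

**Theorem 3.2.** *Let $r\ge5$ and $\nu=\lfloor r/5\rfloor$. There is a problem (P) over $S^r$ with at least $3^{\nu(5\nu-3)/2}=3^{r^2/10-O(r)}$ strict local minimizers.*

We first show how one matrix product can carry many almost independent scalar products. Let $I\subset\mathbb Z^d$ be finite, and let $E\subset I\times I$ be symmetric. Put $J=\{j+l:(j,l)\in E\}$ and fix $0<t\le1$. Extend each $\xi\in\mathbb R^E$ by zero to $\mathbb Z^d\times\mathbb Z^d$, and define the $J\times I$ matrix $B=B(\xi)$ by

$$
B_{ij}=t^{|i-2j|^2}\,\xi_{j,i-j}.
$$

Here $|\cdot|$ is the Euclidean norm. Each coordinate $\xi_{jl}$ occupies exactly one entry of $B$, with the factor $t^{|j-l|^2}$. Hence $\xi\mapsto B(\xi)$ is injective and $\|B(\xi)\|\le\|\xi\|$.

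**Lemma 3.1.** *For $j,l\in I$,*

$$
(B^TB)_{jl}=t^{2|j-l|^2}\big(\xi_{jl}\xi_{lj}+\rho_{jl}\big),\qquad
\rho_{jl}=\sum_{h\in\mathbb Z^d\setminus\{0\}}t^{2|h|^2}\xi_{j,l+h}\,\xi_{l,j+h}.
$$

*Proof.* Substitute $i=j+l+h$ in $\sum_iB_{ij}B_{il}$ and use

$$
|l+h-j|^2+|j+h-l|^2=2|j-l|^2+2|h|^2. \tag{3.2}
$$

The terms with $j+l+h\notin J$ vanish. □

Given a subspace $U\subset\mathbb R^E$ and $R>0$, let $K$ be the set of positive semidefinite matrices of the form

$$
\begin{pmatrix}\mathrm{Id}&B(\xi)&0\\ B(\xi)^T&C&0\\0&0&R-\operatorname{tr}C\end{pmatrix},\qquad \xi\in U,\quad C=C^T. \tag{3.3}
$$

Equivalently, $C\succeq B^TB$ and $\operatorname{tr}C\le R$. This set is bounded. It contains a positive definite matrix, obtained by taking $\xi=0$ and $C$ a small positive multiple of the identity. So $K$ is a slice of $S^r$ with $r=|I|+|J|+1$, and $(\xi,C)$ are affine coordinates on it. We write

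$$
\zeta_{jl}=t^{-2|j-l|^2}C_{jl}.
$$

**Lemma 3.2.** *Let $f(\xi,C)$ be a quadratic polynomial and let $M\ge1+\max_K\|\nabla_Cf\|$. Put*

$$
q=f+M\big(\operatorname{tr}C-\|B\|^2\big),\qquad g(\xi)=f(\xi,B^TB).
$$

*Then $q$ is quadratic, and on $K$*

$$
q(\xi,C)\ge g(\xi)+\operatorname{tr}(C-B^TB),
$$

*with equality if $C=B^TB$. Hence each strict local minimizer $\xi$ of $g$ on $U$ with $\|B(\xi)\|^2\le R$ gives a strict local minimizer $(\xi,B^TB)$ of $q$ on $K$.*

*Proof.* Let $(\xi,C)\in K$ and $\Delta=C-B^TB\succeq0$. The segment from $(\xi,C)$ to $(\xi,B^TB)$ lies in $K$, and $\|\Delta\|\le\operatorname{tr}\Delta$. Therefore $f(\xi,C)\ge g(\xi)-(M-1)\operatorname{tr}\Delta$. Adding $M\operatorname{tr}\Delta$ gives the inequality. The last assertion follows because $\operatorname{tr}\Delta=0$ only for $\Delta=0$. □

*Proof of Theorem 3.2.* The polynomial

$$
\psi(x,y)=(4xy-3)^2+(x+y-3)^2
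$$

has three local minimizers with positive definite Hessian. Two are its zeros $\{x,y\}=\{(3\pm\sqrt6)/2\}$, where the gradients of $4xy$ and $x+y$ are independent. The third is $(-\frac12,-\frac12)$, where the gradient vanishes and the Hessian is $\begin{pmatrix}10&-6\\-6&10\end{pmatrix}$.

Take $d=1$, $I=\{1,\dots,3\nu\}$ and

$$
E=\{(j,l)\in I\times I:\ j\ne l,\ \ 2\nu+2\le j+l\le4\nu\}.
$$

Then $|I|+|J|+1\le5\nu$ and $|E|=9\nu^2-2\nu(2\nu+1)-\nu=\nu(5\nu-3)$. Let $U=\mathbb R^E$, $R=9|E|$ and

$$
f=\sum_{(j,l)\in E,\ j<l}\big[(4\zeta_{jl}-3)^2+(\xi_{jl}+\xi_{lj}-3)^2\big].
$$

By Lemma 3.1, $g$ is a polynomial in $(t,\xi)$. At $t=0$ it equals $\sum\psi(\xi_{jl},\xi_{lj})$, a sum over disjoint pairs of variables. This function has $3^{|E|/2}$ local minimizers with positive definite Hessian, all with $\|\xi\|^2<R$. By the implicit function theorem they persist for small $t>0$. Fix such a $t$ and apply Lemma 3.2. If necessary, append a constant identity block to reach size $r$. □

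*Remark.* A slice of $S^r$ is also a slice of the algebras of complex and quaternionic Hermitian $r\times r$ matrices, which have dimension $O(r^2)$. So the largest number of strict local minimizers is $2^{\Theta(r^2)}$ in all three matrix families.

## 4 The number of vertices

For vertices we can find the constant in the exponent. For $0\le k\le r$ and $0\le\alpha\le1$, put

$$
D(r,k)=\prod_{1\le i\le j\le k}\frac{r-k+i+j-1}{i+j-1},
$$

$$
\varphi(\alpha)=\tfrac14\Big[(1+\alpha)^2\ln(1+\alpha)+(1-\alpha)^2\ln(1-\alpha)-2\alpha^2\ln(4\alpha)\Big],
$$

with $\varphi$ extended continuously to the endpoints. Let $\gamma=\max\varphi$. Numerically $\gamma\approx0.10708$, attained at $\alpha\approx0.63$.

**Theorem 4.1.**

*(a) A slice of $S^r$ has at most $D(r,k)$ vertices of rank $r-k$.*

*(b) For $1\le k\le r-1$, some slice of $S^r$ has at least $D(r,k)/\binom rk$ vertices of rank $r-k$.*

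*(c) The largest number of vertices of a slice of $S^r$ is $\exp(\gamma r^2+O(r))$.*

Write $m=r-k$. The bounds (a) and (b) nearly match because $D(r,k)$ has two classical meanings.

1. It is the degree of the variety of complex symmetric $r\times r$ matrices of rank at most $m$ ([HT]; see also [FS, Appendix A]).
2. It is the number of semistandard Young tableaux, including the empty one, with at most $m$ columns and entries in $\{1,\dots,k\}$. This is the Bender–Knuth formula ([G]; see also [M, Section I.5]).

Call $(i,j)$, with $1\le i\le j\le r$, a *position of level* $j-i$. A *path* is a sequence of positions $(i_\ell,j_\ell)$ of levels $\ell=0,\dots,k$ such that the intervals $[i_\ell,j_\ell]$ are nested. A *family* is a set of $m$ pairwise disjoint paths.

**Lemma 4.1.** *There are $D(r,k)$ families. Each is determined by the set of positions it covers, and it misses exactly $k-\ell$ positions of level $\ell$, for $0\le\ell\le k$.*

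*Proof.* There are $r-\ell$ positions of level $\ell$, and a family covers $m$ of them. In particular, it has one path through each position $(\nu,\nu+k)$, $1\le\nu\le m$.

Follow this path down to level $0$, and let $A_\nu\subset\{1,\dots,k\}$ be the set of steps at which its first index increases. After $\tau$ steps that index is $\nu+|A_\nu\cap[1,\tau]|$. Disjoint paths cannot change their order, so the covered positions determine them. Moreover, the paths are disjoint exactly when

$$
|A_\nu\cap[1,\tau]|\le|A_{\nu+1}\cap[1,\tau]|\qquad\text{for all }\nu<m\text{ and all }\tau.
$$

This says that $A_m,\dots,A_1$ are the columns, possibly empty, of a semistandard tableau. □

Define $T_t:S^r\to S^r$ by $(T_ty)_{ij}=t^{(i-j)^2}y_{ij}$. After this scaling is undone, a matrix of rank one can concentrate on any given path.

**Lemma 4.2.** *Given a path, nonzero reals $y_0,\dots,y_k$ and $t>0$, there is a matrix $Z\in S^r$ of rank one, supported on $[i_k,j_k]^2$, such that*

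$$
(T_t^{-1}Z)_{i_\ell j_\ell}=y_\ell\qquad(0\le\ell\le k).
$$

*At every other position in $[i_k,j_k]^2$, the entry of $T_t^{-1}Z$ is a Laurent monomial in $y_0,\dots,y_k$ times a positive integer power of $t$. All exponents depend only on the path.*

*Proof.* Let $Z=y_0vv^T$, where $v_{i_0}=1$ and $v$ vanishes outside $[i_k,j_k]$. Each step of the path brings one new index, whose coordinate is determined by $y_0v_{i_\ell}v_{j_\ell}=t^{\ell^2}y_\ell$. So $v_i$ is a Laurent monomial in the $y_\ell$ times $t^{\omega_i}$, with $\omega_i\in\mathbb Z$. The exponent of $t$ in $(T_t^{-1}Z)_{ij}$ is the symmetric function

$$
\mu(i,j)=\omega_i+\omega_j-(i-j)^2,
$$

which vanishes on the path.

We show by induction on $\ell$ that $\mu>0$ at all other positions in $[i_\ell,j_\ell]^2$. There are none for $\ell=0$. Suppose that step $\ell$ adds the index $j=j_\ell$ on the right; the other case follows by reversing the order of the indices. The difference $\mu(i,j)-\mu(i,j-1)$ is affine in $i$ with slope $2$, and it vanishes at $i=i_\ell$. Hence

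$$
\mu(i,j)=\mu(i,j-1)+2(i-i_\ell).
$$

For $i_\ell<i<j$ this is positive by the induction hypothesis. It is then positive for $i=j$ as well, since $\mu(j,j-1)=\mu(j-1,j)\ge0$. □

*Proof of Theorem 4.1.* (a) Let $x$ be a vertex of rank $m$. In a suitable orthonormal basis, $x=\operatorname{diag}(A,0)$ with $A$ positive definite of size $m$. Let $h$ be a small element of the complexification $X_{\mathbb C}$ such that $x+h$ has rank at most $m$. In block notation,

$$
h_{22}=h_{12}^T(A+h_{11})^{-1}h_{12}=O(\|h\|^2).
$$

By Lemma 2.2, the linear map $h\mapsto h_{22}$ is injective on $X$, and hence on $X_{\mathbb C}$. Thus $h=0$.

So $x$ is an isolated point of the intersection of $a+X_{\mathbb C}$ with a variety of degree $D(r,k)$. By Bézout's inequality [H], this intersection has at most $D(r,k)$ irreducible components.

(b) By Lemma 4.1, there is a $k$-element set $H\subset\{1,\dots,r\}$ such that at least $D(r,k)/\binom rk$ families miss the diagonal positions $(i,i)$, $i\in H$. Call these families *admissible*.

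Let $\mathcal B\subset S^r$ be the space of matrices with $y_{ij}=0$ for $|i-j|>k$. Let $\mathcal L\subset\mathcal B$ be the affine space defined by the following conditions:

- $y_{ii}=1-\sum_{j\in H}y_{jj}$ for all $i\notin H$;
- for each $\ell=1,\dots,k$, there is a monic polynomial $p_\ell$ of degree $k-\ell$ with $y_{i,i+\ell}=p_\ell(i)$ for $1\le i\le r-\ell$.

Its direction space $\mathcal L_0$ has dimension $k+\sum_{\ell=1}^k(k-\ell)=k(k+1)/2$. Put

$$
K_t=\overline\Omega\cap T_t\mathcal L .
$$

The diagonal entries of matrices in $K_t$ lie in $[0,1]$, so $K_t$ is bounded. If $y\in\mathcal L$ has all diagonal entries equal to $1/(k+1)$, then $T_ty\in\Omega$ for small $t$. Thus $K_t$ is a slice for small $t>0$, with $X=T_t\mathcal L_0$. We construct one vertex for each admissible family $F$.

*The limit point.* Let $\mathcal B_F\subset\mathcal B$ consist of the matrices vanishing at the positions missed by $F$. Its codimension in $\mathcal B$ is $k(k+1)/2$. A matrix in $\mathcal B_F\cap\mathcal L_0$ has zero diagonal. At level $\ell\ge1$ its entries are the values of a polynomial of degree less than $k-\ell$ with $k-\ell$ roots, so they vanish too. Therefore

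$$
\mathcal B=\mathcal B_F\oplus\mathcal L_0. \tag{4.1}
$$

Let $y^F$ be the unique point of $\mathcal B_F\cap\mathcal L$. Its diagonal is $0$ on $H$ and $1$ elsewhere. Its polynomial $p_\ell$ has exactly the missed positions of level $\ell$ as roots. So $y^F$ is nonzero at precisely the positions covered by $F$, and different families give different points $y^F$.

*A feasible point nearby.* For $y\in\mathcal B_F$ near $y^F$, apply Lemma 4.2 to each path of $F$ and the entries of $y$ along it. This gives matrices $Z_1,\dots,Z_m$ of rank one. The map

$$
\Psi(t,y)=T_t^{-1}(Z_1+\dots+Z_m)\in\mathcal B
$$

extends smoothly across $t=0$, with $\Psi(0,y)=y$. By (4.1) and the implicit function theorem, for small $t$ there is $y(t)$, tending to $y^F$ as $t\to0$, such that $\Psi(t,y(t))\in\mathcal L$ and

$$
\mathcal B=\operatorname{im}D_y\Psi(t,y(t))\oplus\mathcal L_0. \tag{4.2}
$$

The matrix $x=T_t\Psi(t,y(t))=Z_1+\dots+Z_m$ has rank at most $m$. As $t\to0$, it tends to a diagonal matrix with $m$ ones and $k$ zeros. For small $t>0$ it therefore has $m$ positive eigenvalues, and its other eigenvalues must be zero. Thus $x\in K_t$ and $x$ has rank $m$.

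*This point is a vertex.* Number the paths so that $Z_\nu$ is a multiple of $v_\nu v_\nu^T$, where $v_\nu$ has support exactly $[\nu,\nu+k]$. The $k$-dimensional space $W=\ker x$ is the orthogonal complement of $v_1,\dots,v_m$. These orthogonality relations determine a vector of $W$ recursively from its first $k$ coordinates. Since $\mathcal B$ contains all symmetric matrices supported on the leading $k\times k$ block, restriction to $W$ maps $\mathcal B$ onto the space of quadratic forms on $W$.

This restriction annihilates $T_t(\operatorname{im}D_y\Psi)$, because that space is tangent at $x$ to the manifold of matrices of rank $m$. By (4.2) and $T_t\mathcal B=\mathcal B$, restriction maps $X$ onto the quadratic forms on $W$. Both spaces have dimension $k(k+1)/2$, so it is injective on $X$. By Lemma 2.2, $x$ is a vertex.

There are finitely many admissible families, so one small $t$ serves for all of them. The vertices obtained are distinct because $T_t^{-1}x\to y^F$.

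(c) Let $\eta(u)=\ln(1+m/u)$. Then

$$
2\ln D(r,k)=\sum_{i,j=1}^k\eta(i+j-1)+\sum_{i=1}^k\eta(2i-1).
$$

The last sum is at most $\sum_{i=1}^k\eta(i)=\ln\binom rk\le r$. Since $|\eta'(u)|\le1/u$, for $i+j\ge3$ the term $\eta(i+j-1)$ differs from the integral of $\eta(u+v)$ over $[i-1,i]\times[j-1,j]$ by at most $1/(i+j-2)$. These errors add up to $O(k)$. For $i=j=1$, both the term and the integral are $O(\ln r)$. Hence, uniformly in $k$,

$$
\ln D(r,k)=\frac12\int_0^k\!\!\int_0^k\eta(u+v)\,du\,dv+O(r)=r^2\varphi(k/r)+O(r).
$$

The function $\varphi$ is Lipschitz on $[0,1]$, so $\max_k\ln D(r,k)=\gamma r^2+O(r)$. By (a) and (b), the largest number of vertices lies between $2^{-r}\max_kD(r,k)$ and $(r+1)\max_kD(r,k)$. □

With a smaller constant, all parameters can be specified.

**Theorem 4.2.** *In the notation of Section 3, let $I=\{1,\dots,p\}$, $E=I\times I$, $t=\frac14$ and $G_{jl}=16^{-(j-l)^2}$. The positive semidefinite matrices*

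$$
\begin{pmatrix}\mathrm{Id}&B(\xi)\\B(\xi)^T&G\end{pmatrix},\qquad \xi\in S^p,
$$

*form a slice of $S^{3p-1}$ with at least $2^{p(p+1)/2}$ vertices.*

*Proof.* Let $\tau=\sum_{h\ne0}16^{-h^2}<0.128$. The matrix $G$ is strictly diagonally dominant, hence positive definite. The set is given by $B^TB\preceq G$, so it is a slice.

By Lemma 3.1, $B^TB=G$ means that $\xi_{jl}^2+\rho_{jl}=1$ for all $j,l$. On the cube $\max|\xi_{jl}|\le\frac54$ we have $|\rho_{jl}|\le\frac{25}{16}\tau<\frac15$. For any symmetric matrix of signs $\sigma$, the map $\xi\mapsto(\sigma_{jl}\sqrt{1-\rho_{jl}})$ sends this cube into itself. Brouwer's theorem gives a solution of $B^TB=G$ with signs $\sigma$ and all $|\xi_{jl}|>0.89$.

The differential of $\xi\mapsto B^TB$ is injective at this solution. Indeed, take a direction whose largest entry in absolute value is $1$, at $(j,l)$. Then the derivative of $\xi_{jl}^2+\rho_{jl}$ has absolute value at least $1.78-\frac52\tau>0$.

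The kernel of the corresponding matrix is $\{(-Bw,w):w\in\mathbb R^p\}$. On it, a direction with off-diagonal block $B'$ induces the form $-w^T(B^TB'+B'^TB)w$, which is therefore nonzero for $B'\ne0$. Lemma 2.2 applies. □

*Remark.* Each vertex contributes a hyperplane to the algebraic boundary of the polar body [FS, proof of Theorem 4]. For the slice of Theorem 4.2, that boundary has degree at least $2^{p(p+1)/2}$. This is an explicit example of the kind requested in [FS, Section 5].

## 5 Complexity of global minimization

Let $V=S^r$. The input consists of rational linear equations for $a+X$, the rational coefficients of $q$ and, where relevant, a rational threshold $\beta$. Its bit size is denoted by $L$.

ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. By [IPZ], it implies that formulas with $n$ variables and $n'$ clauses cannot be decided in time $2^{o(n+n')}$. Part (a) below is standard and is included for comparison.

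**Theorem 5.1.**

*(a) Whether $\underline z\le\beta$ can be decided in time $2^{O(r^2)}L^{O(1)}$.*

*(b) Under ETH, no algorithm decides this in time $2^{o(r^2)}L^{O(1)}$, and none finds an $\epsilon$-minimizer in time $2^{o(r^2)}(L/\epsilon)^{O(1)}$.*

*(c) Under ETH, for every $\delta\in(0,1)$, no algorithm finds an $r^{-7}$-minimizer in time $2^{O(r^{2-\delta})}$, even when the data are integers bounded by a polynomial in $r$.*

*Proof.* (a) Take the equations of $a+X$ together with $x=w^2$ and $q(x)+\theta^2=\beta$, in unknowns $x,w\in S^r$ and $\theta\in\mathbb R$. The sum of the squares of their residuals is one quartic in $O(r^2)$ variables. It has a real zero exactly when $\underline z\le\beta$. By [R], the existence of a real zero of a quartic in $n$ variables can be decided in time $2^{O(n)}$ times a polynomial in its bit size.

For (b) and (c) we use one reduction with two choices of parameters. Replace each clause of a 3-SAT formula by the equation

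$$
(\text{sum of its literals})-u-v-1=0,
$$

where $u,v$ are new $0$–$1$ unknowns. We obtain at most $N$ equations $\lambda_i(y)=0$ in $N=n+2n'$ unknowns, solvable in $\{0,1\}^N$ exactly when the formula is satisfiable. Each equation has at most five unknowns, with coefficients $\pm1$, and an integer constant of absolute value at most $3$.

Let $I=\{1,\dots,p\}^d$, and let $E$ consist of $N$ pairs of distinct points of $I$, each taken in both orders. Let $U$ be the space of symmetric $\xi$. Identify the unknowns with $y_e=\xi_{jl}=\xi_{lj}$, where $e=\{j,l\}$.

*Parameters for (b).* Take $d=2$, the least $p$ with $\binom{p^2}2\ge N$, any $N$ pairs, and $t=1/(20N)$. The matrices (3.3) have size $r=O(\sqrt N)$. The Cauchy–Schwarz inequality gives $|\rho_e|\le t^2\|y\|^2$.

*Parameters for (c).* Here we use Behrend's idea of fixing a distance [Be]; compare [AMS]. Fix $d>2/\delta$, and take the least $p$ with $\binom{p^d}2\ge dp^2N$. Squared distances in $I$ take at most $dp^2$ values, so we can choose $N$ pairs at one common distance. Take $t=1$. By (3.2), if $(j,l)\in E$ and $h\ne0$, then $(j,l+h)$ and $(l,j+h)$ cannot both lie in $E$. Hence $\rho_e=0$. Here $r=O(N^{d/(2d-2)})$, so $r^{2-\delta}=o(N)$.

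In both cases

$$
|\rho_e|\le\frac{\|y\|_\infty^2}{400N}. \tag{5.1}
$$

Take the slice (3.3) with $R=2N$, and put

$$
f=\sum_e(\zeta_e-y_e)^2+\sum_i\lambda_i(y)^2,\qquad \kappa=\max_{(j,l)\in E}t^{-2|j-l|^2}.
$$

On $K$ we have $|y_e|,|\zeta_e|\le2\kappa N$, and so $\|\nabla_Cf\|\le8\kappa^2N^2$. Define $q$ as in Lemma 3.2 with $M=9\kappa^2N^2$. On $K$,

$$
0\le q\le MR+N(4\kappa N)^2+N(13\kappa N)^2=203\,\kappa^2N^3. \tag{5.2}
$$

By Lemma 3.1,

$$
g(y)=\sum_e(y_e^2-y_e+\rho_e)^2+\sum_i\lambda_i(y)^2 .
$$

If the formula is satisfiable, a $0$–$1$ solution $y$ has $\|B\|^2\le R$. Then (5.1) gives $\underline z\le g(y)=\sum_e\rho_e^2<1/1000$.

Conversely, suppose that a point of $K$ has $q\le1/400$. Then $g(y)\le1/400$, so

$$
|y_e^2-y_e+\rho_e|\le\tfrac1{20},\qquad|\lambda_i(y)|\le\tfrac1{20}.
$$

Applying the first inequality and (5.1) to a coordinate of largest absolute value gives $\|y\|_\infty<2$. Hence $|\rho_e|\le0.01$ and $|y_e(y_e-1)|\le0.06$, so every $y_e$ is within $0.12$ of $0$ or $1$. At the rounded point, each $\lambda_i$ is an integer of absolute value at most $0.05+5\cdot0.12<1$. Thus the formula is satisfiable.

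It follows that the formula is satisfiable if and only if $\underline z\le1/1000$. By (5.2), any $\epsilon$-minimizer with $\epsilon\le\epsilon_0=10^{-6}\kappa^{-2}N^{-3}$ also decides it: its value is at most $1/400$ exactly when the formula is satisfiable. The reduction takes time polynomial in $N$.

In case (b), $r^2=O(N)$ and $\ln(1/\epsilon_0)=O(\sqrt N\ln N)$. In case (c), $\kappa=1$ and $N\le r^2$, so the data are polynomially bounded integers and $r^{-7}\le\epsilon_0$ for large $r$. Each of the excluded algorithms would therefore decide the formula in time $2^{o(N)}$, contrary to ETH. □

## 6 Concluding remarks

Over real symmetric matrices of size $r$, the largest numbers of strict local minimizers and of vertices are exponential in $r^2$. Under ETH, so is the cost of global minimization.

We have determined the leading constant only for vertices of real slices. For strict local minimizers our bounds on it are $(\ln3)/10\approx0.10986$ and $(\ln2)/2$. The lower value already exceeds $\gamma$, so for large $r$ a quadratic problem can have more strict local minimizers than any slice of the same size has vertices. We leave open the exact constant for local minimizers, the constants for vertices in the complex and quaternionic cases, and the cost of global minimization for fixed $\epsilon$.
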